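# WAVELET SHRINKAGE FOR CORRELATED DATA: A SHORT PROOF OF ADAPTIVITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* Johnstone (1999) proved that levelwise soft thresholding, tuned by Stein's unbiased risk estimate with a sparsity pretest, asymptotically attains the minimax threshold risk over Besov bodies in fractional Gaussian noise. We give a short, self-contained proof. A variance inequality replaces the mixing conditions and Bernstein-type inequalities of the original argument. A single oracle inequality, whose remainder shrinks with the signal, is then summed over the resolution levels. The noise enters only through the largest eigenvalue of its correlation matrix within a level. The proof removes one of the original smoothness restrictions and also covers linear inverse problems.

*Key words and phrases:* Adaptation, Besov body, fractional Brownian motion, Hermite expansion, oracle inequality, soft thresholding, unbiased risk estimate.

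## 1. Introduction

Consider the recovery of $f=F'$ from

$$Y(t)=F(t)+\epsilon^\alpha B_H(t),\qquad t\in[0,1], \tag{1}$$

where $B_H$ is fractional Brownian motion, $\alpha=2(1-H)\in(0,1]$ and $\epsilon=n^{-1/2}$. Johnstone and Silverman (1997) proposed to threshold the wavelet coefficients of such data at values chosen by the unbiased risk estimate (SURE) of Stein (1981). Theorem 1 of Johnstone (1999) (J99 below) shows that the maximum risk of this method over a Besov body is asymptotically no larger than that of the best thresholds designed for that body.

The proof in J99 develops the white noise argument of Donoho and Johnstone (1995). It shows that the noise is mixing at each level, controls two empirical processes with two inequalities of Bosq (1993), and derives separate oracle inequalities for general and for small signals. It then divides the risk into five sums, using two cut-off levels tuned to $\epsilon$. We know of no other proof for correlated noise. Cai and Zhou (2009) follow a similar plan for block thresholding in white noise. Johnstone and Paul (2013) allow correlation, but obtain rates for a different, penalized estimator.

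Our argument is shorter in two places. First, only one random process needs to be controlled, and second moments suffice for it. Second, the cost of choosing the threshold from the data is bounded by $o(1)$ times a power of the signal size, plus a summable term. One geometric series then handles all the levels. No result of J99 is assumed.

Several ingredients are borrowed. The split according to the pretest, the critical level $j_*$ and the use of a remainder of order $j^{-3/2}$ follow J99. The reduction to one process is standard for minimizers of unbiased risk estimates; compare Theorem 1 of Tibshirani and Rosset (2019). The variance inequality (9) and its method of proof are in Guo and Zhang (2022), who extend Lancaster (1957). The dyadic argument in Lemma 4 is that of Rademacher (1922) and Menchoff (1923); Huo and Shimizu (2023) also apply chaining to empirical distributions of correlated Gaussian variables. Our contribution is the oracle inequality of Theorem 2 and the short route through it to Theorem 1.

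### 1.1. The estimator and notation

Let $\eta(x,t)=\mathrm{sgn}(x)(|x|-t)_+$, applied to vectors one co-ordinate at a time. We write $\|\cdot\|$ for the Euclidean norm, and $\phi,\Phi$ for the standard normal density and distribution function. For $x\in\mathbb R^d$, the SURE criterion is

$$U(t)=d-2\,\#\{k:|x_k|\le t\}+\sum_k x_k^2\wedge t^2. \tag{2}$$

Put $T=\sqrt{2a\log d}$. Theorem 1 concerns $a=1$; values $a>1$ are needed only in Section 5. Let $\hat t$ be a measurable minimizer of $U$ on $[0,T]$, and let $s_d^2=d^{-1}\|x\|^2-1$. The hybrid estimator is

$$\hat\mu^*(x)=\begin{cases}\eta(x,\hat t\,)& s_d^2>\gamma_d,\\ \eta(x,T)& s_d^2\le\gamma_d,\end{cases}\qquad \gamma_d=2^{-\sqrt{\log_2 d}}. \tag{3}$$

All we use about the pretest level is that $\gamma_d\le1$ and

$$\gamma_d(\log d)^b\to0,\qquad \gamma_d\,d^{\,b}\to\infty\qquad\text{for every } b>0. \tag{4}$$

### 1.2. Sequence model and main result

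We work in the sequence form of (1) adopted in J99:

$$y_{jk}=\theta_{jk}+\sigma_jz_{jk},\qquad \sigma_j^2=\epsilon^{2\alpha}2^{-j(1-\alpha)},\qquad j\ge L,\quad k=1,\dots,2^j. \tag{5}$$

Here $L$ is fixed, and $2^L$ scaling coefficients are observed in the same way under the label $j=L-1$. The variable $z_{jk}$ is $\int\psi_{jk}\,dB_H$ divided by its standard deviation, where $\psi_{jk}(t)=2^{j/2}\psi(2^jt-k)$. We allow any real orthonormal wavelet with $\int\psi=0$ and $\int|t\psi(t)|\,dt<\infty$. This includes the smooth Meyer wavelets and all compactly supported wavelets.

With $y_j=(y_{jk})_k$, the estimator is

$$\hat\theta^*_j=\sigma_j\,\hat\mu^*(y_j/\sigma_j)\quad(j\ge L),\qquad \hat\theta^*_{L-1}=y_{L-1}. \tag{6}$$

Nothing below changes if level $L$ is also left unthresholded.

Let $s=\sigma+1/2-1/p$ and define the Besov body

$$\Theta=b^\sigma_{p,q}(C)=\Big\{\theta:\sum_j2^{jsq}\|\theta_j\|_p^q\le C^q\Big\},$$

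with the usual modification for $q=\infty$. For nonrandom thresholds $t_j\in[0,\infty]$, set $\hat\theta_{(t_j)}=(\eta(y_{jk},t_j))$. The minimax threshold risk is

$$R_T^*(\epsilon;\Theta)=\inf_{(t_j)}\sup_{\theta\in\Theta}E\|\hat\theta_{(t_j)}-\theta\|^2 .$$

**Theorem 1.** *Let $0<p,q\le\infty$, $0<C<\infty$ and $\Delta=(1/p-1/2)_+$. If $\sigma>\max(\alpha\Delta,\,2\alpha\Delta-\alpha/2)$, then in model* (5), *as $\epsilon=n^{-1/2}\to0$,*

$$\sup_{\theta\in\Theta}E\|\hat\theta^*-\theta\|^2\le R_T^*(\epsilon;\Theta)\,(1+o(1)). \tag{7}$$

This contains Theorem 1 of J99, which assumes in addition that $p,q\ge1$ and $\sigma>\Delta-\alpha/2$. When $p\ge1$, our hypothesis reduces to $\sigma>\alpha\Delta$.

*Outline of paper.* Section 2 collects three properties of the noise. Section 3 proves the oracle inequality for one level, and Section 4 sums it to obtain Theorem 1. Section 5 treats inverse problems. Two routine calculations are placed in the Appendix.

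## 2. Properties of the Noise

We need only the following assumption on the noise at a single level.

**Model B.** $z\sim N_d(0,\Gamma)$, where $\Gamma_{kk}=1$ for all $k$ and every eigenvalue of $\Gamma$ is at most $\kappa$.

1°. *Each level $j\ge L$ of* (5) *satisfies Model B, with $\kappa$ independent of $j$.* The variance of $\int f\,dB_H$ is a constant multiple of $\int|\hat f(\xi)|^2|\xi|^{\alpha-1}d\xi$ (Barton and Poor (1988)). Apply this to $f=\sum_k u_k\psi_{jk}$, rescale $\xi$ by $2^j$ and periodize. This gives

$$\mathrm{Var}\sum_ku_kz_{jk}=\frac{\int_{-\pi}^{\pi}|\sum_ku_ke^{-ik\xi}|^2h(\xi)\,d\xi}{\int_{-\pi}^\pi h(\xi)\,d\xi},\qquad h(\xi)=\sum_{l\in\mathbb Z}\frac{|\hat\psi(\xi+2\pi l)|^2}{|\xi+2\pi l|^{1-\alpha}}. \tag{8}$$

Orthonormality gives $\sum_l|\hat\psi(\xi+2\pi l)|^2=1$ a.e. Hence on $[-\pi,\pi]$ the terms of $h$ with $l\ne0$ total at most $1$. The term $l=0$ is bounded because $|\hat\psi(\xi)|\le|\xi|\int|t\psi(t)|\,dt$. By Parseval's identity we may take $\kappa=2\pi\|h\|_\infty/\int_{-\pi}^\pi h$.

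2°. *A variance inequality.* In Model B, for any functions $f_k$ with $Ef_k(z_k)^2<\infty$,

$$\mathrm{Var}\sum_kf_k(z_k)\le\kappa\sum_k\mathrm{Var}\,f_k(z_k). \tag{9}$$

To prove this, expand $f_k=\sum_{i\ge0}u_{ik}H_i$ in the orthonormal Hermite polynomials. Mehler's formula states that $EH_i(z_k)H_{i'}(z_l)=\Gamma_{kl}^{\,i}\,I\{i=i'\}$. The left side of (9) is therefore $\sum_{i\ge1}u_i^\top\Gamma^{\circ i}u_i$, where $u_i=(u_{ik})_k$ and $\circ$ denotes the entrywise product. Since $\Gamma$ has unit diagonal,

$$\kappa I-\Gamma^{\circ i}=(\kappa I-\Gamma)\circ\Gamma^{\circ(i-1)},$$

with $\Gamma^{\circ0}$ the matrix of ones. By Schur's theorem, entrywise products of nonnegative definite matrices are nonnegative definite. So the left side of (9) is at most $\kappa\sum_{i\ge1}\|u_i\|^2$, which equals the right side.

3°. *The tail of $\|z\|^2$.* In Model B the usual chi-square bound, verified in the Appendix, reads

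$$P\{\|z\|^2>d(1+u)\}\le\exp\{-du^2/(8\kappa)\},\qquad0\le u\le1. \tag{10}$$

## 3. An Oracle Inequality for Hybrid SURE

Let $x=\mu+z$, with $z$ as in Model B and $d=2^J$. Write $r(t,u)=E[\eta(u+Z,t)-u]^2$ for $Z\sim N(0,1)$, and set

$$R(\mu)=\inf_{0\le t\le\infty}d^{-1}\sum_kr(t,\mu_k),\qquad m_p(\mu)=1\wedge d^{-1}\|\mu\|_p^p,\qquad e_d=d^{-a}(\log d)^{-3/2}.$$

Thus $R(\mu)$ is the risk of the ideal threshold, and $m_p(\mu)$ measures the size of the signal.

**Theorem 2.** *Fix $\kappa$, $a\ge1$, $p\in(0,2]$, and $\rho\in(0,1)$ with $\rho(2-p)<1$. There are a constant $d_0$ and numbers $\delta_d\to0$, depending only on these parameters, such that for $d=2^J\ge d_0$ and all $\mu\in\mathbb R^d$,*

$$d^{-1}E\|\hat\mu^*-\mu\|^2\le R(\mu)+\delta_d\,m_p(\mu)^\rho+4e_d. \tag{11}$$

In the proof we abbreviate $\gamma=\gamma_d$ and $m=m_p(\mu)$. Constants $c$ and the meaning of "large $d$" depend only on $(\kappa,a,p,\rho)$.

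Our first lemma, proved in the Appendix, shows that little is lost by ignoring thresholds above $T$.

**Lemma 3.** *For $d\ge2$ we have $r(T,0)\le e_d$. Moreover, $r(T,u)\le r(t,u)+e_d$ for all $t\in[T,\infty]$ and $u\in\mathbb R$.*

*Reduction to one process.* Let $g_t(u)=u-\eta(u,t)=\mathrm{sgn}(u)(|u|\wedge t)$, and define

$$M(t)=\#\{k:|x_k|\le t\},\qquad D(t)=M(t)-\sum_kz_kg_t(x_k),\qquad W=\sup_{0\le t\le T}|D(t)|.$$

The loss at threshold $t$ is $\ell(t)=\|\eta(x,t)-\mu\|^2=\|z-g_t(x)\|^2$. Expanding the square and comparing with (2),

$$\ell(t)=U(t)+2D(t)+\|z\|^2-d. \tag{12}$$

Since $\hat t$ minimizes $U$, it follows that $\ell(\hat t\,)\le\ell(t)+4W$ for all $t\in[0,T]$. With $A=\{s_d^2>\gamma\}$, we therefore have

$$\|\hat\mu^*-\mu\|^2\le\ell(t)+4W I_A+\ell(T)I_{A^c}.$$

Take expectations, minimize over $t\in[0,T]$ and use Lemma 3:

$$d^{-1}E\|\hat\mu^*-\mu\|^2\le R(\mu)+e_d+4d^{-1}E[WI_A]+d^{-1}E[\ell(T)I_{A^c}]. \tag{13}$$

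**Lemma 4.** *For $d=2^J\ge2$ and all $\mu$,*

$$(EW^2)^{1/2}\le(J+1+T)\sqrt{\kappa d}+T\le c\sqrt d\,\log d.$$

**Proof.** A bar will denote centering at the mean. Put $S(u)=\sum_kz_k\,\mathrm{sgn}(x_k)I\{|x_k|>u\}$, so that $\sum_kz_kg_t(x_k)=\int_0^tS(u)\,du$. Integration by parts in one dimension gives $Ez_kg_t(x_k)=P(|x_k|\le t)$, and so $ED(t)=0$. Consequently

$$W\le\sup_{0\le t\le T}|\bar M(t)|+\int_0^T|\bar S(u)|\,du .$$

By (9), $E\bar S(u)^2\le\kappa d$. By Minkowski's inequality, the integral has $L^2$ norm at most $T\sqrt{\kappa d}$.

For each $l=0,\dots,J$, cut $(0,T]$ into $2^l$ intervals $(u,v]$ of equal length. Let $V_l$ be the largest of the increments $|\bar M(v)-\bar M(u)|$ over these intervals. Bounding the maximum by a sum and applying (9),

$$EV_l^2\le\kappa\sum_{(u,v]}\sum_kP(u<|x_k|\le v)\le\kappa d .$$

For a grid point $t=iT/d$, the binary expansion of $i$ writes $(0,t]$ as a disjoint union of such intervals, at most one for each $l$. Since $M(0)=0$ a.s., we get $|\bar M(t)|\le\sum_lV_l$ on the grid.

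Each $|x_k|$ has density at most $2\phi(0)<1$, so $EM$ increases by at most $T$ between neighbouring grid points. As $M$ and $EM$ are nondecreasing, $\sup_{t\le T}|\bar M(t)|\le\sum_lV_l+T$. This has $L^2$ norm at most $(J+1)\sqrt{\kappa d}+T$. ∎

It remains to bound the last two terms of (13).

*Bound for the SURE term.* Suppose first that $\|\mu\|\le\gamma\sqrt d/8$. If $\|z\|^2\le d(1+\gamma/2)$, then

$$\|x\|^2\le d(1+\gamma/4+\gamma/8)^2\le d(1+\gamma),$$

and $A$ does not occur. Thus $P(A)\le\exp\{-d\gamma^2/(32\kappa)\}$ by (10). By (4), this is eventually smaller than any fixed power of $1/d$. The Cauchy–Schwarz inequality and Lemma 4 give $4d^{-1}E[WI_A]\le e_d$ for large $d$.

In the remaining case $\|\mu\|_p\ge\|\mu\|>\gamma\sqrt d/8$, so that $m\ge(\gamma/8)^pd^{\,p/2-1}$. Lemma 4 now gives

$$4d^{-1}EW\le c\,d^{-1/2}\log d\le\delta_d'\,m^\rho,\qquad \delta_d'=c\,(8/\gamma)^{p\rho}\,d^{\{\rho(2-p)-1\}/2}\log d .$$

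Here $\delta_d'\to0$ by (4), because $\rho(2-p)<1$. In both cases, for large $d$,

$$4d^{-1}E[WI_A]\le\delta'_d\,m^\rho+e_d. \tag{14}$$

*Bound for the fixed threshold term.* We have $\eta(x_k,t)-\mu_k=\eta(z_k,t)+g_t(z_k)-g_t(x_k)$. The function $g_t$ is 1-Lipschitz and bounded by $t$, so

$$\ell(t)\le2\|\eta(z,t)\|^2+2\sum_k\mu_k^2\wedge4t^2. \tag{15}$$

By Lemma 3, it follows that

$$d^{-1}E[\ell(T)I_{A^c}]\le2e_d+2Q,\qquad Q=P(A^c)\,d^{-1}\sum_k\mu_k^2\wedge4T^2 .$$

We bound $Q$ in two ways. Since $\mu_k^2\wedge4T^2\le4T^2(1\wedge|\mu_k|^p)$, we have $Q\le4T^2m$.

We also have $Q\le2\gamma$ for large $d$. To see this, let $\tau^2=d^{-1}\|\mu\|^2$, so that $Q\le\tau^2P(A^c)$. We may assume $\tau^2>2\gamma$. The statistic $s_d^2$ has mean $\tau^2$ and, by (9), variance at most $\kappa(2+4\tau^2)/d$. On $A^c$ it lies at least $\tau^2/2$ below its mean. By Chebyshev's inequality and (4), for large $d$,

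$$\tau^2P(A^c)\le\frac{4\kappa(2+4\tau^2)}{d\tau^2}\le\frac{20\kappa}{d\gamma}\le2\gamma .$$

A weighted geometric mean of the two bounds on $Q$ yields

$$d^{-1}E[\ell(T)I_{A^c}]\le\delta''_d\,m^\rho+2e_d,\qquad\delta_d''=2(2\gamma)^{1-\rho}(4T^2)^\rho, \tag{16}$$

and $\delta_d''\to0$ by (4). Substituting (14) and (16) in (13) proves Theorem 2, with $\delta_d=\delta_d'+\delta_d''$. ∎

## 4. Proof of Adaptive Minimaxity

We now prove Theorem 1. Put $\bar p=p\wedge2$ and $\beta=\bar p(\sigma+\alpha/2)$. Since $1/\bar p=\Delta+1/2$, the two conditions on $\sigma$ say exactly that $\beta>\alpha$ and $\beta>\alpha(2-\bar p)$. We may therefore fix $\rho\in(0,1)$ with

$$\rho\beta>\alpha,\qquad\rho(2-\bar p)<1 .$$

Define a real number $j_*$ and a scale $v_\epsilon$ by

$$2^{j_*(\sigma+\alpha/2)}=C\epsilon^{-\alpha},\qquad v_\epsilon=\epsilon^{2\alpha}2^{\alpha j_*}.$$

As $\epsilon\to0$ we have $j_*\to\infty$, and so $\epsilon^{2\alpha}=o(v_\epsilon)$. The total noise variance at level $j$ is

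$$2^j\sigma_j^2=\epsilon^{2\alpha}2^{\alpha j}=v_\epsilon2^{\alpha(j-j_*)}. \tag{17}$$

1°. *Upper bound for the risk of $\hat\theta^*$.* Let $\theta\in\Theta$ and $\mu_j=\theta_j/\sigma_j$. Since power means increase with their exponent and $\|\theta_j\|_p\le C2^{-js}$,

$$2^{-j/\bar p}\|\mu_j\|_{\bar p}\le2^{-j/p}\|\mu_j\|_p\le C\epsilon^{-\alpha}2^{-j(\sigma+\alpha/2)} .$$

Therefore

$$m_{\bar p}(\mu_j)\le2^{-\beta(j-j_*)_+}. \tag{18}$$

Apply Theorem 2 with exponent $\bar p$, and fix $L'>L$, independent of $\epsilon$, with $2^{L'}\ge d_0$. The finitely many co-ordinates below level $L'$ contribute $O(\epsilon^{2\alpha})$ to the risk, because $|\eta(u+z,t)-u|\le|z|+t$.

At each level $j\ge L'$, multiply (11) by $2^j\sigma_j^2$. Summing, and using (17) and (18) with $b=\min(\alpha,\rho\beta-\alpha)>0$, we obtain

$$E\|\hat\theta^*-\theta\|^2\le\sum_{j\ge L'}2^j\sigma_j^2R(\mu_j)+v_\epsilon\sum_{j\ge L'}\delta_{2^j}2^{-b|j-j_*|}+4\epsilon^{2\alpha}\sum_{j\ge L'}2^{\alpha j}e_{2^j}+O(\epsilon^{2\alpha}).$$

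The first sum is at most $E\|\hat\theta_{(t_j)}-\theta\|^2$ for every choice of $(t_j)$, and hence at most $R_T^*(\epsilon;\Theta)$.

In the second sum, the terms with $j\le j_*/2$ total $O(2^{-bj_*/2})$, and the rest total $O(\sup_{j>j_*/2}\delta_{2^j})$. Both bounds tend to zero.

The third sum is finite, since $\alpha\le a$ gives $2^{\alpha j}e_{2^j}\le(j\log2)^{-3/2}$.

None of these bounds depends on $\theta$, so

$$\sup_{\theta\in\Theta}E\|\hat\theta^*-\theta\|^2\le R_T^*(\epsilon;\Theta)+o(v_\epsilon). \tag{19}$$

2°. *Lower bound for $R_T^*$.* Take $j=\lfloor j_*\rfloor$, which exceeds $L$ for small $\epsilon$. Let $\theta_{jk}=\sigma_j$ for every $k$, and let all other levels vanish. Then $2^{js}\|\theta_j\|_p=\epsilon^\alpha2^{j(\sigma+\alpha/2)}\le C$, so $\theta\in\Theta$.

Each $y_{jk}$ at this level is negative with probability $\Phi(-1)$. On that event its thresholded value misses $\theta_{jk}$ by at least $\sigma_j$, whatever the threshold. By (17),

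$$R_T^*(\epsilon;\Theta)\ge\Phi(-1)\,2^j\sigma_j^2\ge2^{-\alpha}\Phi(-1)\,v_\epsilon. \tag{20}$$

Together, (19) and (20) prove Theorem 1. ∎

**Remark.** The same inequalities recover the rate found by Wang (1996), and show that $R_T^*$ is finite throughout the range of Theorem 1. Take $t_j=\sigma_j\lambda_j$ with $\lambda_j^2=2\beta(j-j_*)_+\log2$. Use (15), (18) and the bound $r(t,0)\le e^{-t^2/2}$ from the Appendix. The risk at level $j\ge L$ is then at most

$$v_\epsilon\,2^{\alpha(j-j_*)}(4+8\lambda_j^2)\,2^{-\beta(j-j_*)_+}.$$

Since $\beta>\alpha$, these bounds sum to $O(v_\epsilon)$. Hence $R_T^*(\epsilon;\Theta)\asymp v_\epsilon\asymp n^{-2\sigma\alpha/(2\sigma+\alpha)}$.

## 5. Extension to Linear Inverse Problems

For an operator with a wavelet-vaguelette decomposition (Donoho (1995)), the data take the form

$$y_{jk}=\theta_{jk}+n^{-1/2}\,2^{\nu j}z_{jk}, \tag{21}$$

where $\nu$ measures the ill-posedness. These are the noise levels of (5), with $\alpha=2\nu+1$ and $\epsilon^\alpha=n^{-1/2}$, but now $\alpha$ may exceed $1$. Following Abramovich and Silverman (1998) and J99, we raise the threshold $T$ by taking $a=\max(\alpha,1)$.

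**Theorem 5.** *In model* (21), *let $\alpha=2\nu+1>0$, and suppose that every level satisfies Model B with the same $\kappa$. Define $\hat\theta^*$ by* (6) *with $a=\max(\alpha,1)$. Under the conditions on $(\sigma,p,q,C)$ in Theorem* 1, *inequality* (7) *holds as $n\to\infty$.*

**Proof.** Section 4 uses only Model B, the form of $\sigma_j$, and the inequalities $0<\alpha\le a$. ∎

The argument sketched for Theorem 6 of J99 rests on correlations of the form $\int e^{ik\xi}|\hat\psi(\xi)|^2w(\xi)\,d\xi$, where $\psi$ is the Meyer wavelet and $w$ is positive and continuous on the support of $\hat\psi$. The periodization of $|\hat\psi|^2w$ is then bounded, so Model B follows as in (8). Theorem 5 thus covers that setting, and it does not require stationarity.

## Appendix

**Proof of (10).** In distribution, $\|z\|^2=\sum_k\omega_k\zeta_k^2$, where the $\zeta_k$ are independent $N(0,1)$ and the $\omega_k\in[0,\kappa]$ are the eigenvalues of $\Gamma$. We have $\sum\omega_k=d$, and so $\sum\omega_k^2\le\kappa d$. For $0\le v\le1/4$,

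$$\log Ee^{v(\zeta_k^2-1)}=\sum_{i\ge2}\frac{(2v)^i}{2i}\le\frac{v^2}{1-2v}\le2v^2 .$$

For $0\le w\le1/(4\kappa)$, Markov's inequality therefore bounds the probability in (10) by $\exp(-wdu+2w^2\kappa d)$. Take $w=u/(4\kappa)$. ∎

**Proof of Lemma 3.** We derive two familiar formulas for the risk of soft thresholding; compare Donoho and Johnstone (1994) and Johnstone (2019, Chapter 8). First, for $t>0$,

$$r(t,0)=2\phi(t)\int_0^\infty v^2e^{-tv}e^{-v^2/2}\,dv\le\min\{4t^{-3}\phi(t),\ e^{-t^2/2}\},$$

on dropping one or the other exponential factor. At $t=T$, the first bound is at most $e_d$.

Next, for fixed $Z$, the continuous function $v\mapsto[\eta(v+Z,t)-v]^2$ equals $v^2$ on the interval $|v+Z|\le t$ and is constant on each side of it. Integrate its derivative, take expectations, and use the symmetry $r(t,-u)=r(t,u)$. This gives

$$r(t,u)-r(t,0)=\int_0^{|u|}2v\,P(|v+Z|\le t)\,dv .$$

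The right side is nondecreasing in $t\in[0,\infty]$. Hence for $t\ge T$,

$$r(T,u)\le r(T,0)+r(t,u)-r(t,0)\le e_d+r(t,u).\qquad∎$$
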